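# Which Graph Couplings Compute PCA?

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Assel, Espinasse, Chiquet and Picard derived both PCA and neighbor embeddings by matching the posteriors of two latent graphs. We determine how far their PCA theorem extends among fixed radial kernels, analytic and not flat at the origin, and graph laws with exponential moments. If a coupling returns PCA on an open set of datasets, both kernels are Gaussian and the input Laplacian, minus a fixed matrix, has independent and identically distributed quadratic forms along orthonormal directions. Conversely, every such nondeterministic law yields PCA. The latent graph is then almost surely complete. We construct a shift-invariant model with nonnegative weights that returns PCA, and prove that in every such model on $n$ points the data can change the weight of a cut by a factor of at most $n/(n-2)$. This factor is optimal. We also consider approximate recovery, in high dimension and at narrow Gaussian bandwidth. Every prior on integer-weighted graphs of degree at most $d$ then needs a signal-to-noise ratio of order $n/d$, in the worst case, to find two clusters that PCA finds at a constant ratio. This order is attained.

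## 1 Introduction

Principal component analysis (PCA) keeps the large-scale geometry of a dataset, while neighbor embeddings such as t-SNE favor its neighborhoods and clusters. Van Assel et al. [14] placed both in one framework, called graph coupling. A latent graph is inferred from the data, another from the embedding, and the embedding is chosen to match the two posteriors. Discrete graph priors give neighbor embeddings. A Gaussian kernel with Wishart priors gives PCA [14, Theorem 2]. The authors attribute the difference to a degeneracy of the first family of models, and propose other kernels and richer priors as future work.

Ravuri et al. [12] later described further spectral methods through Wishart distributions. It is also known that low-rank approximation in suitable invariant matrix divergences reduces to a problem on eigenvalues [15]. These are sufficient conditions for obtaining PCA. The negative results of [1, 9] concern t-SNE itself. To our knowledge, no necessary condition on the prior or kernel was known, so it remained possible that a well-chosen sparse prior would reproduce PCA.

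**Outline.** We let the kernels and priors vary, assume that the coupling returns PCA, and deduce what they must be. Section 2 defines the class of models. All proofs are in Appendix A. Our contributions are the following.

- We characterize the kernels and input priors in this class that can produce PCA (Theorem 1). For Gaussian kernels and sufficiently large dimensions, recovering the principal subspace alone already forces a rotational symmetry (Theorem 2).
- We deduce that no discrete prior achieves either goal on an open set of datasets. For shift-invariant models with nonnegative weights, we prove the bound $n/(n-2)$ and construct a PCA prior that attains it (Theorems 3 and 4).
- We find the order of the signal that integer-weighted graphs of bounded degree need to recover two clusters approximately, in high dimension and at narrow Gaussian bandwidth (Theorem 5).

## 2 Graph Coupling with General Kernels and Priors

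### 2.1 Graphs and Laplacians

Let $n\ge3$. We treat two models together.

- In the **shift-invariant** model, $\mathcal E$ is the set of unordered pairs in $[n]$. The data are centered, and we put $E=\mathbf 1^\perp\subset\mathbb R^n$.
- In the **anchored** model, an extra vertex $0$ is fixed at the origin, $\mathcal E$ is the set of pairs in $\{0,\dots,n\}$, and $E=\mathbb R^n$. This includes the precision matrix model of [14].

The data $X$ and the embedding $Z$ have $p$ and $q$ columns in $E$, respectively. Write
$$N=\dim E,\qquad r=\min(p,N),\qquad G=XX^\top,\qquad D(X)_{ij}=\|X_i-X_j\|^2 .$$
We assume $1\le q<r$. We call $Z$ a *PCA embedding* of $X$ if $ZZ^\top$ is a best approximation of $G$ of rank at most $q$, in Frobenius norm.

A graph is a vector $W\in\mathbb R^{\mathcal E}$, whose weights may be signed. Its Laplacian is the symmetric operator on $E$ defined by
$$x^\top L(W)x=\langle W,D(x)\rangle,\qquad x\in E.$$
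In both models, $L:\mathbb R^{\mathcal E}\to\operatorname{Sym}(E)$ is a linear bijection. In particular, the vectors $D(x)$ span $\mathbb R^{\mathcal E}$.

### 2.2 Posteriors and the Coupling Objective

Following [14], the prior is a *base measure* $\mu$ multiplied by the normalizing constant of the Markov random field. That constant cancels in Bayes' formula. For a kernel $k(x)=e^{-\varphi(\|x\|^2)}$, the posterior is
$$\mathbb P(dW\mid X)\propto e^{-\langle W,\varphi(D(X))\rangle}\mu(dW),$$
where $\varphi$ acts entrywise.

**Definition 1.** The pair $(k,\mu)$ is *admissible* if:

1. $\varphi$ is real-analytic on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi'(0)>0$;
2. $\mu$ is a probability measure, and $\theta\mapsto\int e^{-\langle W,\theta\rangle}\mu(dW)$ is finite near $\varphi(D(X))$ for every $X$.

We fix admissible pairs $(k_x,\mu_x)$ for the data and $(k_z,\mu_z)$ for the embedding. They need not be related. Put $m(X)=\mathbb E[W\mid X]$. Up to a term independent of $Z$, the cross-entropy between the posteriors is
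$$\mathcal H_X(Z)=\langle m(X),\varphi_z(D(Z))\rangle+\log\int e^{-\langle W,\varphi_z(D(Z))\rangle}\mu_z(dW).$$
We take this formula as the definition of the objective.

**Remark 1.** The class contains the Gaussian and Student kernels, and every base measure with finite support. It thus contains the three discrete priors of [14], whose directed graphs enter through $W+W^\top$. It also contains their Wishart model. It does not contain bandwidths calibrated from the data, or kernels that are not analytic at the origin.

## 3 A Converse to PCA as Graph Coupling

**Definition 2.** A base measure is *isotropic of order $h$* if there is $B\in\operatorname{Sym}(E)$ such that, for $S=L(W)-B$, the law of
$$(u_1^\top Su_1,\dots,u_h^\top Su_h)$$
is the same for all orthonormal $u_1,\dots,u_h\in E$. It is *separable of order $h$* if these variables are moreover independent and nonconstant.

### 3.1 Recovering the Principal Components

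**Theorem 1.**

**(a)** *Suppose that, for every $X$ in a nonempty open set, $\mathcal H_X$ has a minimizer and all its minimizers are PCA embeddings of $X$. Then $k_x$ and $k_z$ are Gaussian, and $\mu_x$ is separable of order $r$.*

**(b)** *Suppose that $k_x=k_z$ is Gaussian and $\mu_x=\mu_z$ is separable of order $r$. Then, for every $X$, the minimizers of $\mathcal H_X$ are exactly the PCA embeddings of $X$.*

In [14, Theorem 2], both base measures are Wishart with $\nu+p$ degrees of freedom, and the variables of Definition 2 are independent chi-square variables. The Gaussian orthogonal ensemble is another example, and independent sums of examples give further ones.

Part (b) uses a standard trace inequality. The main content is part (a). It shows, for instance, that no pair of admissible priors turns a Student kernel into PCA, even in the anchored model.

### 3.2 Recovering the Principal Subspace

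One may ask only for the principal subspace, allowing any invertible, data-dependent linear transformation of the embedding. This still forces isotropy. We call an operator *scalar* if it is a multiple of the identity.

**Theorem 2.** *Let both kernels be Gaussian and let $r\ge q+3$. Suppose that, for every $X$ in a nonempty open set, $\mathcal H_X$ has a minimizer and the columns of every minimizer span the leading $q$-dimensional eigenspace of $G$. Then $\mu_x$ is isotropic of order $r-1$, and $S$ is nonscalar with positive probability.*

## 4 The Latent Graphs Behind PCA

### 4.1 Limits on Sparsity and Contrast

Every posterior has the same null sets as the base measure. The next theorem therefore constrains the latent graph for every dataset.

**Theorem 3.** *Assume the hypotheses of Theorem 1(a) or of Theorem 2.*

**(a)** *The measure $\mu_x$ is not concentrated on a countable set. Under the hypotheses of Theorem 1(a), no edge weight has an atom, so the graph is almost surely complete.*

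**(b)** *Suppose that the model is shift-invariant and the weights are almost surely nonnegative. Then there is a deterministic graph $W^0\ge0$ such that $S=L(W-W^0)$ almost surely satisfies*
$$0\le\lambda_{\min}(S),\qquad \lambda_{\max}(S)\le\frac n{n-2}\lambda_{\min}(S).$$
*Under the hypotheses of Theorem 1(a), moreover,*
$$L(W)\preceq\frac n{n-2}L(W')\qquad\text{for all }W,W'\in\operatorname{supp}\mu_x.\tag{1}$$

### 4.2 A PCA Prior with Nonnegative Weights

Wishart and Gaussian priors have negative edge weights, and no fixed shift removes them. Theorem 3(b) is nevertheless not vacuous.

**Theorem 4.** *In the shift-invariant model, for every $n\ge3$, there is a base measure on graphs with weights in $[0,2]$ that is separable of order $n-1$ and has support*
$$\{W:(n-2)I\preceq L(W)\preceq nI\}.$$
*Used on both sides with the same Gaussian kernel, it returns PCA for every dataset. In particular, the constant in (1) is optimal.*

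The construction takes the real part of a Pólya ensemble. These are Hermitian random matrices with a factorized Laplace transform, studied by Kuijlaars and Román [8] and by Förster, Kieburg and Kösters [3]. Their infinite-dimensional counterparts appear in [11]. Our weight function is a power of the cosine, whose total positivity properties go back to Schoenberg [13]; see also [7]. We verify what is needed directly.

### 4.3 Interpretations

**Cuts.** Evaluating (1) at the centered indicator of a set of vertices compares the weights of its cut in $W$ and $W'$. However far apart two groups of points move, the weight joining them falls by at most a fraction $2/n$.

**Degeneracy.** Theorem 3 proves one direction of the explanation proposed in [14]: exact PCA is incompatible with disconnected latent graphs, and even with a single missing edge. The next section shows that connectivity alone does not restore large-scale structure.

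## 5 Approximate Recovery with Sparse Graphs

We now ask only for approximate recovery of one principal direction, by any procedure that reads the input posterior. We use the shift-invariant model with $n$ even and $k_x(x)=e^{-\|x\|^2/\tau}$.

For balanced labels $\chi\in\{\pm1\}^n$ and $\gamma>1$, let $\mathcal X(\chi,\gamma)$ be the set of datasets with
$$G=\lambda\left(\chi\chi^\top/n+R\right),\qquad \lambda>0,\quad 0\preceq R\preceq I/\gamma .$$
These consist of two clusters with signal-to-noise ratio $\gamma$. Comparing Rayleigh quotients shows that a leading unit eigenvector $u$ of $G$ satisfies $\langle u,\chi\rangle^2/n\ge1-1/\gamma$. So PCA needs only a large constant $\gamma$.

In this section, we identify a graph with its symmetric weight matrix.

**Theorem 5.**

**(a)** *Let $p\ge n-1$, $d\ge1$ and $\gamma\le n/(16d)$. Let $\mu_x$ be supported on integer-weighted graphs with $\|W\|_{\rm op}\le d$. There is one graph $W^\star$ in its support such that, for every balanced $\chi$, some $X\in\mathcal X(\chi,\gamma)$ satisfies*
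$$\mathbb P(W\ne W^\star\mid X)\le e^{-1/(2\tau)}/\mu_x(\{W^\star\})\qquad\text{for all }\tau>0 .$$

**(b)** *Let $d=18b$ and $n=2bK$, with integers $b\ge1$ and $K$ larger than an absolute constant. There is a base measure on simple $d$-regular graphs with two components that has the following property. For every balanced $\chi$ and every $X\in\mathcal X(\chi,\gamma)$, with posterior probability tending to one as $\tau\to0$, the component labels $\widehat\chi\in\{\pm1\}^n$ satisfy*
$$\langle\widehat\chi,\chi\rangle^2/n^2\ge1-\frac{9n}{d\gamma}.$$

Part (a) covers every prior on multigraphs of maximum degree $d$, including priors on connected graphs or expanders. The limiting posterior is the same for all labelings, so it carries no information about them. For the out-degree-one prior of SNE, the symmetrized weight matrix has norm at most $2\sqrt n$, and (a) applies up to $\gamma=\sqrt n/32$.

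The proof of (a) uses the classical realization of a graph by nearly equidistant points [10]. Near-equidistance is also exploited for t-SNE in [1]. Here the graph is selected so that the argument works for every prior.

## 6 Conclusion and Perspectives

Among admissible models, the PCA theorem of [14] extends exactly to Gaussian kernels with separable input base measures. Nonnegative shift-invariant versions exist, but their graphs barely respond to the data. For integer-weighted graphs of bounded degree, an obstruction persists under approximation in high dimension at narrow bandwidth.

We have not determined whether Theorem 2 extends to non-Gaussian kernels, or what becomes possible when bandwidths depend on the data.

## A Proofs

### A.1 Preliminaries

In A.1–A.4, we rescale the weights of both models by a common factor so that $\varphi_x'(0)=1$.

By admissibility, posterior moments are analytic in $X$. The derivative of the posterior mean with respect to $\varphi_x(D(X))$ is minus the posterior covariance. The posterior depends on $X$ only through $G$, and $\mathcal H_X$ depends on $Z$ only through $ZZ^\top$.

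A *frame* is an orthonormal tuple $U=(u_1,\dots,u_r)$ in $E$. Any nonempty open set of datasets contains some $U_0\operatorname{diag}(s)Q^\top$ with $s_1>\dots>s_r>0$ and $Q^\top Q=I_r$. It then contains $UA^{1/2}Q^\top$ for all $(U,A)$ near $(U_0,\operatorname{diag}(s)^2)$.

We will continue analytic identities from such a neighborhood. The manifold of frames is connected if $r<N$. If $r=N$, its two components are exchanged by changing the sign of a column. This change can be absorbed in the other parameters, so the identities extend to both components.

For Gaussian $k_x$, put
$$M(G)=L(m(X)),\qquad \Lambda(G)=\log\mathbb E_{\mu_x}e^{-\operatorname{tr}(SG)},\qquad S=L(W)-B .$$
Then $\nabla\Lambda(G)=B-M(G)$.

**Lemma 1.** *Let $h\le r$. If $M(G)-B$ commutes with $G$ for every $G\succeq0$ of rank at most $h$, then $\mu_x$ is isotropic of order $h$.*

*Proof.* For antisymmetric $\Omega$ and $G_t=e^{t\Omega}Ge^{-t\Omega}$,
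$$\tfrac d{dt}\Lambda(G_t)=\operatorname{tr}\big(\Omega\,[G_t,\nabla\Lambda(G_t)]\big)=0 .$$
Symmetric operators with equal spectra are conjugate under $SO(E)$. Thus $\Lambda(\sum_{i\le h}\lambda_iu_iu_i^\top)$ does not depend on the orthonormal vectors $u_i$. As a function of $\lambda\in[0,\infty)^h$, it is the log-Laplace transform of $(u_i^\top Su_i)_{i\le h}$, which determines the law. ∎

### A.2 Proof of Theorem 1

Write $(\delta x)_{ij}=x_i-x_j$ for $i<j$. Products and powers of vectors in $\mathbb R^{\mathcal E}$ are entrywise. We write $m(x)$ and $m(x,y)$ for datasets with one or two columns, padded with zeros.

**Step 1: continuing the stationarity equation.** For a frame $U$ and $s\in\mathbb R^r$, let $X$ have columns $s_iu_i$, padded with zeros. Let $Z$ consist of its first $q$ columns. For $w\in E$, define
$$\Gamma(U,s)=\langle m(X),\varphi_z'(D(Z))\,\delta u_1\,\delta w\rangle .$$
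On an open set of $(U,s)$ with $s_1\neq0$, the matrix $Z$ minimizes $\mathcal H_X$. Differentiating the objective in the direction $(w,0,\dots,0)$ shows that $2s_1\Gamma$ depends there only on $Z$. By analytic continuation,
$$\partial\Gamma/\partial s_j=0\qquad\text{for all }(U,s)\text{ and all }j>q.\tag{2}$$
Keep only $s_1$ and $s_{q+1}$ nonzero. For all $z\perp y$ in $E$ and all $\sigma\in\mathbb R$, we get
$$\big\langle m(\sigma z,y)-m(\sigma z),\ \varphi_z'(\sigma^2D(z))\,\delta z\,\delta w\big\rangle=0.\tag{3}$$
At $\sigma=0$, this reads $z^\top L(m(y)-m(0))w=0$ for every $z\perp y$ and every $w$. Hence
$$L(m(y)-m(0))\in\mathbb R\,yy^\top\qquad\text{for all }y\in E.\tag{4}$$

**Step 2: the covariance of the base measure.** Let $C_0$ be the covariance of $\mu_x$. Since $m(\varepsilon y)=m(0)-\varepsilon^2C_0D(y)+O(\varepsilon^4)$, relation (4) gives
$$L(C_0D(y))=c(y)\,yy^\top .$$
The left side is a linear function of $yy^\top$. So $c(y)$ is an eigenvalue of a fixed linear map and takes finitely many values. It is continuous on the connected unit sphere of $E$, so it is a constant $c$.

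If $c=0$, then $C_0=0$ and $\mu_x$ is a point mass. The objective would not depend on $X$, although $X$ and $(1+\varepsilon)X$ have different PCA embeddings for $X\neq0$. Thus $c\ne0$. In particular, $u^\top L(W)u$ has variance $c>0$ for every unit $u$.

If the coordinates of $y$ sum to zero, inverting $L$ gives
$$(C_0D(y))_{ij}=-c\,y_iy_j\qquad(1\le i<j\le n),\tag{5}$$
and the entries at anchor pairs, if any, vanish.

**Step 3: both kernels are Gaussian.** Fix $z\perp y$, and let $C_\sigma$ be the posterior covariance for the dataset $\sigma z$. In (3), take $w=z$, replace $y$ by $\sqrt t\,y$, and differentiate at $t=0$:
$$\big\langle C_\sigma[\varphi_x'(\sigma^2D(z))D(y)],\ \varphi_z'(\sigma^2D(z))D(z)\big\rangle=0.\tag{6}$$
By (4), we also have $\langle m(\sigma z)-m(0),D(y)\rangle=0$. Differentiating in $\sigma^2$ and using the symmetry of $C_\sigma$ gives
$$\big\langle C_\sigma D(y),\ \varphi_x'(\sigma^2D(z))D(z)\big\rangle=0.\tag{7}$$

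Suppose that $\varphi_x$ and $\varphi_z$ are not both linear. Then, for some $\ell\ge1$ and $(a,b)\ne(0,0)$,
$$\varphi_x'(t)=1+at^\ell+o(t^\ell),\qquad \varphi_z'(t)/\varphi_z'(0)=1+bt^\ell+o(t^\ell).$$
Divide (6) by $\varphi_z'(0)$ and subtract (7). The term $\langle C_\sigma D(y),D(z)\rangle$ cancels exactly. Dividing by $\sigma^{2\ell}$ and letting $\sigma\to0$ leaves
$$a\langle D(z)^\ell D(y),C_0D(z)\rangle+(b-a)\langle C_0D(y),D(z)^{\ell+1}\rangle=0 .$$
For $y$ and $z$ with zero sums, (5) turns this into
$$a\sum_{i<j}z_iz_j(z_i-z_j)^{2\ell}(y_i-y_j)^2+(b-a)\sum_{i<j}y_iy_j(z_i-z_j)^{2\ell+2}=0 .$$

Take $z=(2,-1,-1,0,\dots,0)$ and $y=(0,1,-1,0,\dots,0)$. The first sum is $-4\cdot9^\ell$ and the second is zero, so $a=0$. Now exchange $y$ and $z$. The second sum becomes $4^{\ell+1}-4\neq0$, so $b=0$. This contradiction shows that both kernels are Gaussian.

**Step 4: separability.** We now have $\Gamma=\varphi_z'(0)\,w^\top M(G)u_1$, where $G=\sum_i\lambda_iu_iu_i^\top$ and $\lambda_i=s_i^2$. Apply (2) to every permutation of the frame. It shows that $M(G)u_i$ does not depend on $\lambda_j$ for any $j\ne i$.

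Put $B=M(0)$. By (4),
$$(M(G)-B)u_i=(M(\lambda_iu_iu_i^\top)-B)u_i\in\mathbb Ru_i .$$
So $M(G)-B$ commutes with $G$, and Lemma 1 gives isotropy of order $r$.

Moreover, $\partial\Lambda/\partial\lambda_i=u_i^\top(B-M(G))u_i$ does not depend on the other $\lambda_j$. The joint Laplace transform therefore factorizes, and the variables $u_i^\top Su_i$ are independent. They are nonconstant by Step 2. This proves (a).

**Step 5: the converse.** Take $B$ from Definition 2. For $G\succeq0$ of rank at most $r$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, we have $\Lambda(G)=\sum_if(\lambda_i)$. Here $f$ is strictly convex and $f(0)=0$. With $A=\nabla\Lambda(G)$,
$$\mathcal H_X(Z)=\Lambda(ZZ^\top)-\operatorname{tr}(AZZ^\top).$$

Invariance of $\Lambda$ under conjugation implies that $A$ commutes with $G$. Differentiating along eigenvectors shows that $A$ acts as $f'(\lambda)$ on each eigenspace of $G$ with $\lambda>0$. If $\operatorname{rank}G<r$, the same holds for $\lambda=0$.

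If $\operatorname{rank}G=r$, let $u_r$ be a unit eigenvector for $\lambda_r$ and let $y\in\ker G$ be a unit vector. Put $G'=G+\lambda_r(yy^\top-u_ru_r^\top)$. The variable $y^\top Sy-u_r^\top Su_r$ is nonconstant, so Jensen's inequality under the posterior is strict:
$$0=\Lambda(G')-\Lambda(G)>\lambda_r\big(y^\top Ay-f'(\lambda_r)\big).$$
In either case, the $q$ largest eigenvalues of $A$ are $f'(\lambda_1),\dots,f'(\lambda_q)$, and their eigenspaces are the corresponding ones of $G$.

Fan's inequality [2, Theorem 1.2.1] states that $\operatorname{tr}(AA')\le\sum_i\lambda_i(A)\lambda_i(A')$ for symmetric matrices with decreasingly ordered eigenvalues. Equality holds exactly when one orthonormal basis diagonalizes both in this order. If $\zeta_1\ge\dots\ge\zeta_q$ are the leading eigenvalues of $ZZ^\top$, then
$$\mathcal H_X(Z)\ge\sum_{i\le q}\big(f(\zeta_i)-f'(\lambda_i)\zeta_i\big)\ge\sum_{i\le q}\big(f(\lambda_i)-f'(\lambda_i)\lambda_i\big).$$
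The second inequality is an equality exactly when $\zeta_i=\lambda_i$ for all $i\le q$. So both are equalities exactly when $Z$ is a PCA embedding. ∎

### A.3 Proof of Theorem 2

For a frame $U$, put $\theta_{ij}=u_i^\top L(W)u_j$.

**Step 1: nonsingular covariances.** Choose a dataset in the given open set with $r$ distinct positive singular values. Let $F$ be its column space and $G_0$ its Gram matrix.

Suppose that $H\in\operatorname{Sym}(F)$ and that $\operatorname{tr}(HL(W))$ is almost surely constant. For $G\in\operatorname{Sym}(F)$ near $G_0$ and small $t$, the matrices $G$ and $G+tH$ give the same posterior. By hypothesis they have the same principal subspace, which is therefore invariant under $H$.

So $H$ preserves an open set of $q$-dimensional subspaces of $F$. By analyticity it preserves all of them, and hence is scalar on $F$. In particular, no nonzero such $H$ is supported on a hyperplane of $F$.

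It follows that the covariance of $(\theta_{ij})_{i\le j\le r-1}$ is nonsingular for frames of $F$. Its determinant is analytic in the frame, so it is nonsingular for a dense set of frames. This property depends only on null sets, so it holds under every posterior.

**Step 2: a rank bound.** Put $\nu=q(q+1)/2$. Split a frame as $(V,V')$, where $V$ has $q$ columns. For positive definite $A$ and $A'$, consider
$$\Psi(A,A')=M(VAV^\top+V'A'V'^\top)\,V .$$
On an open set of $(V,V',A,A')$, a minimizer $Z$ has the same column space as $V$. Let $M_z$ be the posterior mean Laplacian of the output model. Stationarity reads $(M(G)-M_z(ZZ^\top))Z=0$, so
$$\Psi(A,A')\in\{M_z(V\Sigma V^\top)V:\Sigma\succ0\}.$$
For fixed $V$, this set is a smooth image of an open subset of $\mathbb R^\nu$. It has zero $(\nu+1)$-dimensional Hausdorff measure, so the Jacobian of $\Psi$ has rank at most $\nu$ there. By analytic continuation of its minors, the bound holds for all frames and all $A,A'\succ0$.

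**Step 3: vanishing covariances.** Take a frame from the dense set of Step 1, and work under the posterior at $G=\sum_i\lambda_iu_iu_i^\top$ with all $\lambda_i>0$. For $J\subset[r-1]$ of size $q$, divide $(\theta_{ij})_{i\le j\le r-1}$ into groups $\alpha,\beta,\eta$, having two, one and no indices in $J$, respectively.

Apply Step 2 with $V=(u_j)_{j\in J}$. Up to sign and a choice of bases, the Jacobian contains the cross-covariance of $(\alpha,\beta)$ with $(\alpha,\eta)$. Its block $C_{\alpha\alpha}$ already has rank $\nu$. Hence
$$C_{\beta\eta}-C_{\beta\alpha}C_{\alpha\alpha}^{-1}C_{\alpha\eta}=0 .$$
By block inversion, the $(\beta,\eta)$ block of the inverse covariance of $(\alpha,\beta,\eta)$ vanishes.

Let $a,i,j\in[r-1]$ with $i\ne j$, named so that $i\ne a$. Since $r-1\ge q+2$, we can choose $J$ containing $i$ and avoiding $a$ and $j$. Then $\theta_{ij}$ belongs to $\beta$ and $\theta_{aa}$ to $\eta$. Thus the inverse covariance has no entries linking diagonal to off-diagonal variables, and neither does the covariance:
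$$\operatorname{Cov}(\theta_{aa},\theta_{ij})=0\qquad(i\ne j).$$
By continuity this holds for all frames. By permuting the frame, it holds for all $a,i,j\in[r]$ with $i\ne j$.

Therefore $u_i^\top M(G)u_j$ does not depend on $\lambda$, and it equals $u_i^\top Bu_j$ with $B=M(0)$. When $\lambda_r=0$, the vector $u_r$ can be any unit vector orthogonal to the others. So $u_1,\dots,u_{r-1}$ are eigenvectors of $M(G)-B$, and Lemma 1 gives isotropy of order $r-1$.

Finally, if $S$ were almost surely scalar, $\theta_{12}$ would be constant, contrary to Step 1. ∎

### A.4 Proof of Theorem 3

Under either hypothesis, $\mu_x$ is isotropic of order $2$.

**Part (a).** Fix $\alpha>0$, $\beta\ge0$ and orthonormal $u,v$. Put $\psi=\alpha\,u^\top Su-\beta\,v^\top Sv$. By isotropy, the law of $\psi$ is unchanged if $(u,v)$ is replaced by an independent uniformly random orthonormal pair.

For fixed nonscalar $S$, the function $\psi$ of $(u,v)$ is analytic and nonconstant on each component, so its level sets are null. For scalar $S$, it does not depend on $(u,v)$. Hence $\mathbb P(\psi=t)=\mathbb P(\psi=t,\ S\text{ scalar})$, that is,
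$$\mathbb P(\psi=t,\ S\text{ nonscalar})=0\qquad\text{for all }t.\tag{8}$$

Let $\Pi$ be the orthogonal projection onto $E$. Each edge weight equals $x^\top L(W)x'$ for linearly independent $x,x'\in E$: take $(-\Pi e_i,\Pi e_j)$, or $(e_i,\mathbf 1)$ for an anchor pair. The symmetric part of $xx'^\top$ has one positive and one negative eigenvalue. So each weight is a constant plus a variable of the form $\psi$.

In the setting of Theorem 2, $S$ is nonscalar with positive probability, and (8) rules out a discrete law.

In the setting of Theorem 1(a), the variables $\xi=u^\top Su$ and $\xi'=v^\top Sv$ are independent, identically distributed and nonconstant. By (8) with $\beta=0$,
$$\mathbb P(\xi=t)=\mathbb P(S=tI)\le\mathbb P(\xi=\xi'=t)=\mathbb P(\xi=t)^2 .$$
So $\xi$ has no atom, and $\mathbb P(S\text{ scalar})\le\mathbb P(\xi=\xi')=0$. By (8), no edge weight has an atom.

**Part (b).** Put $\kappa=1-2/n$. For a pair $ij$, the vectors $v=(e_i-e_j)/\sqrt2$ and $u=\Pi(e_i+e_j)/\sqrt{2\kappa}$ are orthonormal. Polarization gives
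$$2W_{ij}=v^\top L(W)v-\kappa\,u^\top L(W)u.\tag{9}$$

Write $B=L(W^0)$. Adding a constant to every weight of $W^0$ adds a scalar operator to $B$, which preserves isotropy and separability. We may thus assume $\min_eW_e^0=0$. Then $B\succeq0$.

At a pair where $W^0$ vanishes, (9) gives $v^\top Sv\ge\kappa\,u^\top Su$ almost surely. By isotropy, this holds almost surely for each orthonormal pair. Using a countable dense set, it holds for all pairs simultaneously. Hence $\lambda_{\min}(S)\ge\kappa\lambda_{\max}(S)$. Since $0<\kappa<1$, this also forces $\lambda_{\min}(S)\ge0$.

In the separable case, let $a$ and $b$ be the essential infimum and supremum of $\xi$. Independence and $\xi'\ge\kappa\xi$ give $a\ge\kappa b$. The same density argument gives $aI\preceq S\preceq bI$ throughout the support. Therefore
$$L(W)\preceq B+bI\preceq\kappa^{-1}(B+aI)\preceq\kappa^{-1}L(W').\qquad∎$$

### A.5 Proof of Theorem 4

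Identify $E$ isometrically with $\mathbb R^N$, where $N=n-1$. On $(-\pi/2,\pi/2)$, put $w_j=(-d/dx)^j\cos^Nx$. Then $w_j(x)=P_j(\tan x)\cos^Nx$, where
$$P_0=1,\qquad P_{j+1}(t)=NtP_j(t)-(1+t^2)P_j'(t).$$
For $j\le N-1$, the polynomial $P_j$ has degree $j$ and positive leading coefficient $N(N-1)\cdots(N-j+1)$. In particular, $w_j$ vanishes at both endpoints.

Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Column operations give, for a constant $c_N>0$,
$$\rho(x):=\Delta(x)\det[w_{j-1}(x_i)]_{i,j\le N}=c_N\,\Delta(x)\Delta(\tan x)\prod_i\cos^Nx_i .$$
This function is bounded. It is positive almost everywhere on $(-\pi/2,\pi/2)^N$, because the tangent is increasing. Draw $x$ with density proportional to $\rho$, draw an independent Haar unitary $Q$, and set $H=Q\operatorname{diag}(x)Q^*$.

Let $T$ be Hermitian with distinct eigenvalues $\lambda_j$. The Harish-Chandra–Itzykson–Zuber formula [5, 6] states that
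$$\mathbb E\big[e^{\operatorname{tr}(HT)}\mid x\big]=\Big(\prod_{j<N}j!\Big)\frac{\det[e^{x_i\lambda_j}]}{\Delta(x)\Delta(\lambda)} .$$
Put $F(\lambda)=\int e^{\lambda x}w_0(x)\,dx$. Integration by parts gives $\int e^{\lambda x}w_j(x)\,dx=\lambda^jF(\lambda)$ for $j\le N-1$. Expanding the two determinants then gives
$$\int\det[e^{x_i\lambda_j}]\det[w_{j-1}(x_i)]\,dx=N!\det[\lambda_i^{j-1}F(\lambda_i)]=N!\,\Delta(\lambda)\prod_iF(\lambda_i).$$
By continuity and normalization at $T=0$, for every Hermitian $T$,
$$\mathbb E\,e^{\operatorname{tr}(HT)}=\prod_i\frac{F(\lambda_i)}{F(0)} .$$
So the diagonal entries of $H$ in every orthonormal basis are independent, with density proportional to $\cos^Nx$.

Define $W$ by
$$L(W)=(n-1)I+\tfrac2\pi\operatorname{Re}H .$$
For real $u$, we have $u^\top(\operatorname{Re}H)u=u^*Hu$. Thus the law of $W$ is separable of order $N$, and $(n-2)I\preceq L(W)\preceq nI$.

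The support of $H$ contains every real symmetric matrix with spectrum in $[-\pi/2,\pi/2]$. This gives the stated support. By (9),
$$0=(n-2)-\kappa n\le2W_{ij}\le n-\kappa(n-2)=4-4/n .$$
The support is bounded, so the model is admissible and Theorem 1(b) applies. The graphs with Laplacians $nI$ and $(n-2)I$ give equality in (1). ∎

### A.6 Proof of Theorem 5

**Part (a).** The support of $\mu_x$ is finite. Choose $W^\star$ in it to minimize
$$\Phi(W)=\sum_{e\in\mathcal E}(2dW_e-W_e^2).$$
Given $\chi$, choose $X$ with
$$G=\chi\chi^\top/8+\Pi(dI+W^\star)\Pi .$$
This is possible because $G\succeq0$, $G\mathbf1=0$ and $p\ge n-1$. The second term has norm at most $2d$. Taking $\lambda=n/8$ shows that $X\in\mathcal X(\chi,\gamma)$.

The squared distances are
$$D(X)_{ij}=2d-2W^\star_{ij}+(\chi_i-\chi_j)^2/8,$$
where the last term is $0$ or $1/2$. Let $W^\star+Y$ be another graph in the support. Its difference $Y\in\mathbb Z^{\mathcal E}$ is nonzero, so $\|Y\|_2^2\ge\|Y\|_1\ge1$. Therefore
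$$\langle Y,D(X)\rangle\ge\Phi(W^\star+Y)-\Phi(W^\star)+\|Y\|_2^2-\tfrac12\|Y\|_1\ge\tfrac12 .$$
Summing the posterior odds against $W^\star$ proves the bound.

**Part (b).** By Friedman's theorem [4], for every $\varepsilon>0$, a uniformly random simple $18$-regular graph on $K$ vertices has second eigenvalue at most $2\sqrt{17}+\varepsilon$ with probability tending to one. For all large $K$, we can therefore fix such a graph whose adjacency matrix $A$ has second eigenvalue at most $9$.

Let $J_b$ be the $b\times b$ all-ones matrix. Let $\mu_x$ be uniform on the vertex relabelings of $I_2\otimes A\otimes J_b$. Each such graph $W$ is simple and $d$-regular, with two components of size $n/2$.

Its eigenspace for $d$ is spanned by $\mathbf1$ and $\widehat\chi$, and its other eigenvalues are at most $d/2$. With $v=\chi/\sqrt n$ and $\omega=\langle\widehat\chi,\chi\rangle/n$, this gives
$$v^\top Wv\le d-\tfrac d2(1-\omega^2).$$

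The matrix $W$ has trace zero and nuclear norm $2b\|A\|_*\le2b\sqrt K\|A\|_F=\sqrt{18}\,n$. Its positive and negative parts thus have trace at most $\sqrt{18}\,n/2$, so
$$|\operatorname{tr}(WR)|\le\frac{\sqrt{18}\,n}{2\gamma}.$$

Since $\langle W,D(X)\rangle=d\operatorname{tr}G-\operatorname{tr}(WG)$, the posterior concentrates on the maximizers of $\operatorname{tr}(WG)$ as $\tau\to0$. Some graph in the support has $\widehat\chi=\chi$, and hence $v^\top Wv=d$. Comparing any maximizer with that graph yields
$$\tfrac d2(1-\omega^2)\le\sqrt{18}\,n/\gamma .$$
The claim follows from $2\sqrt{18}<9$. ∎
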